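# Sharp Limits of Polynomial Chaos Acceleration for Bayesian Shock Location with Many Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior error caused by a surrogate forward model is usually bounded by the squared $L^2$ error of the surrogate. We study how far this bound can be improved when a shock is observed by $N$ randomly placed detectors. The prior is uniform, the noise is Gaussian with fixed variance, and the error is the expected Kullback-Leibler divergence.

For piecewise Lipschitz solutions with $d_0$ identifiable shock-position parameters, we prove that every surrogate of rank $r$ has error at least $\frac{d_0}{2}\log(N/r)-C$. For the advected step with uniformly distributed detectors, this is attained up to an additive constant for every $r\le N$. For the same problem, exactly integrated Legendre chaos of sufficiently large degree $P\le N$ has error $\frac12\log(N/P)+\Theta(NP^{-5/2})+O(1)$, whereas the quadratic bound gives $N/P$.

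We then show that iterating the chaos expansion can destroy this gain. We use the step, $n$ Gauss nodes, $P\approx n^{4/7}$, $N\approx n^{10/7}$ and an explicit one-parameter family of detector densities. Plain chaos has error $\frac37\log n+O(1)$. Each iterate from the second to the $n^{2/5}$-th has error at least $cn^{3/7}$ on average over the family.

**AMS subject classifications:** 62F15, 65M32, 41A10, 35L65

**Key words:** Bayesian inverse problems, iterative generalized Polynomial Chaos, shocks, Gibbs phenomenon, lower bounds.

## 1 Introduction

Bayesian inversion needs many evaluations of the forward model, so the model is often replaced by a generalized Polynomial Chaos (gPC) expansion. Marzouk and Xiu [10] bounded the resulting Kullback-Leibler (KL) error by the $L^2$ error of the expansion. Birolleau, Poëtte and Lucor [2] gave a quadratic bound for uniform priors. For discontinuous solutions they proposed the iterative expansion i-gPC [13, 14], which damps Gibbs oscillations. From tests with a few measurements they concluded that it is always preferable to gPC.

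Later stability results [15, 16, 19], including those for conservation laws [11], also bound the posterior error by a norm of the error in the model or the likelihood. Informative data make such bounds large. Lu, Morzfeld, Tu and Chorin [9] showed that a fixed expansion can then fail. The asymptotics of a fixed misspecified model are known [8], also when a smooth model is fitted to a jump [3]. The effect of detector density on shock inversion is studied numerically in [18]. None of these works gives the joint dependence of the error on the number of detectors and the size of the surrogate.

We obtain three results on this dependence.

- **A lower bound.** Transported jumps have Kolmogorov widths of order at least $r^{-1/2}$ [12], so the quadratic bound cannot certify less than $N/r$ at rank $r$. We prove a logarithmic lower bound on the actual error and show that it is attained for the step.
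- **The exact order for gPC on the step.** The Gibbs errors of different detectors nearly cancel in the likelihood. As $N\to\infty$, the KL error per detector is of the order of the *fifth* power of the $L^2$ error.
- **A reversal of the comparison in [2].** A surrogate that fits the model runs closely can lose this cancellation. In our example the error is logarithmic for gPC and polynomial for i-gPC.

Three ideas are borrowed. Posterior error under data compression is expressed through mutual information as in [1, 5]. The lower bound on mutual information in Lemma 4.1 follows Haussler and Opper [6]. The control of the likelihood ratio in Lemma 4.2 follows Ibragimov and Has'minskii [7].

Section 2 sets up the inverse problem and Section 3 defines the surrogates. Section 4 proves the lower bound and the rates. Section 5 compares gPC with i-gPC.

## 2 Statistical inverse problems with many detectors

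Let $\pi_{\rm pr}$ be the uniform law on a compact set $\Theta\subset\mathbb R^d$ of positive volume. The true parameter $t$ has law $\pi_{\rm pr}$. The detectors $x_1,\dots,x_N$ have a non-atomic law $\mu$ on $\mathbb R$, and $\xi_1,\dots,\xi_N$ are standard normal. All these variables are independent. We observe the $x_i$ and
$$m_i=u(x_i,t)+\sigma\xi_i .$$

A surrogate is a bounded function $v(x,\theta)$ chosen without knowledge of $t$ or $m$. We write $v_\theta=v(\cdot,\theta)$. Its posterior and its error are
$$\pi_v(d\theta)\propto\exp\Big(-\frac1{2\sigma^2}\sum_i(m_i-v_\theta(x_i))^2\Big)\pi_{\rm pr}(d\theta),\qquad \mathcal D(v)=\mathbb E\,D_{\rm KL}(\pi_u\|\pi_v).$$
The chain rule for the KL divergence, applied to the joint law of parameter and data, gives the averaged form of the quadratic bound:
$$\mathcal D(v)\le\frac1{2\sigma^2}\sum_i\mathbb E\,|u_t(x_i)-v_t(x_i)|^2. \tag{2.1}$$

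With $\Delta=v_\theta-v_t$, the surrogate log-likelihood ratio between $\theta$ and $t$ is
$$L_v(\theta)=\sigma^{-2}\sum_i\Big[\big(u_t(x_i)-v_t(x_i)+\sigma\xi_i\big)\Delta(x_i)-\tfrac12\Delta(x_i)^2\Big].$$
Put $J(v)=\mathbb E\log\int e^{L_v}d\pi_{\rm pr}$. Given the data, $t$ has law $\pi_u$. Also $(d\pi_v/d\pi_{\rm pr})(t)=1/\int e^{L_v}d\pi_{\rm pr}$. Hence
$$\mathcal D(v)=\mathcal I+J(v), \tag{2.2}$$
where $\mathcal I=-J(u)$ is the mutual information between $t$ and $m$ given the detectors.

Constants $c,C>0$ may change from line to line. They depend only on $\sigma$ and on the constants in the stated hypotheses.

## 3 Spectral representations of the step

The step problem of [2, Section 5.1] has $\Theta=[-1,1]$ and $u_\theta(x)=H_\theta(x)=\mathbf 1_{x<\theta}$. We take $\mu=\frac12w(x)\,dx$ on $[-1,1]$, with $\frac12\le w\le\frac32$.

Norms and inner products are those of $L^2(dx)$, or of $L^2(w\,dx)$ when marked by $w$. With $\kappa=N/(4\sigma^2)$,
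$$\bar L_v(\theta):=\mathbb E[L_v(\theta)\mid t]=\kappa\big(2\langle H_t-v_t,\Delta\rangle_w-\|\Delta\|_w^2\big). \tag{3.1}$$

### 3.1 Generalized Polynomial Chaos

Let $p_k$ be the Legendre polynomials, with $p_k(1)=1$, and put $K_P(x,\theta)=\sum_{k\le P}(k+\frac12)p_k(x)p_k(\theta)$. The gPC surrogate of degree $P\ge1$ is
$$g_\theta(x)=\int_x^1K_P(y,\theta)\,dy=\frac{1-x}2+\frac12\sum_{k=1}^P(p_{k-1}-p_{k+1})(x)\,p_k(\theta). \tag{3.2}$$
By Parseval's identity, $\int\|H_\theta-g_\theta\|^2d\theta\asymp1/P$.

Let $Q_k$ be the orthogonal projection, in the variable $x$, onto polynomials of degree at most $k$. Define a second surrogate $f_\theta=Q_{P-1}H_\theta$. Since
$$H_\theta=\frac{1+\theta}2+\frac12\sum_{k\ge1}(p_{k+1}-p_{k-1})(\theta)\,p_k,$$
comparison with (3.2) gives
$$g_\theta=f_\theta+\rho_\theta,\qquad \rho_\theta=-\tfrac12\big[p_{P-1}(\theta)p_P+p_P(\theta)p_{P+1}\big]. \tag{3.3}$$
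Thus $f$ also has degree at most $P$ in $\theta$, and its mean square error is larger than that of $g$.

The gPC error $e_t=H_t-g_t$ satisfies
$$\bar e_t:=Q_{P+1}e_t=\tfrac12\big[p_{P+1}(t)p_P+p_{P+2}(t)p_{P+1}\big],\qquad \langle e_t,g_\theta-g_t\rangle=\langle\bar e_t,\rho_\theta-\rho_t\rangle. \tag{3.4}$$
So when $w=1$, only two modes of the Gibbs error enter (3.1).

### 3.2 Quadrature and iteration

Let $\theta_1<\dots<\theta_n$ be the Gauss-Legendre nodes and $\omega_l$ their weights. Put $\theta_0=-1$ and $\theta_{n+1}=1$. The *cells* are $I_j=(\theta_j,\theta_{j+1})$ for $0\le j\le n$, with lengths $h_j$. The gPC surrogate computed from $n$ model runs is
$$\hat g_\theta(x)=\sum_{\theta_l>x}\omega_lK_P(\theta_l,\theta).$$
It is *cellwise*, meaning constant in $x$ on each cell.

For $x\in I_j$, the i-gPC scheme [2, Eqs. (3.3)-(3.4)] starts from $Z^1_j(\theta)=\hat g_\theta(x)$. It then sets $Z_j^{\nu+1}=q\circ Z_j^\nu$, where $q$ minimizes
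$$\sum_{l=1}^n\omega_l\big(\mathbf 1_{l>j}-q(Z_j^\nu(\theta_l))\big)^2$$
over polynomials of degree at most $P$. If there are several minimizers, any of them may be used. This defines cellwise surrogates $Z^\nu$ of degree at most $P^\nu$ in $\theta$.

## 4 Sharp rates for the posterior distribution

The *rank* of a surrogate is the dimension of the span of the vectors $(v_\theta(x_i))_{i\le N}$, $\theta\in\Theta$. An expansion in $r$ functions of $\theta$ common to all detectors has rank at most $r$. So does a reduced basis model of dimension $r$.

If the solution is piecewise constant with $M$ shocks, then $n$ runs give at most $Mn+1$ distinct training vectors. In that case i-gPC has rank at most $Mn+1$, whatever the number of iterations.

For the lower bound we allow a general model. Write $\theta=(\theta',\theta'')\in\mathbb R^{d_0}\times\mathbb R^{d-d_0}$, and assume the following for some $B$ and $M$.

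- **(A1)** $|u|\le B$, and $\int(u_\theta-u_t)^2d\mu\ge B^{-1}\big(|\theta'-t'|+|\theta''-t''|^2\big)$ for all $\theta,t$.
- **(A2)** There are $B$-Lipschitz shock positions $\zeta_1(\theta'),\dots,\zeta_M(\theta')$, each with density at most $B$ under the prior. We have $|u_\theta(x)-u_t(x)|\le B|\theta-t|$ unless $x$ lies in the closed interval between $\zeta_a(\theta')$ and $\zeta_a(t')$ for some $a$.

Suppose the detector density is bounded below on an interval containing the waves. Then these assumptions hold for three problems of [2]:

- the step ($d_0=1$);
- the Burgers problem with two unknown shock positions, observed before the shocks can meet ($d_0=2$);
- the density of the Riemann problem at a fixed time ($d_0=1$).

**Proposition 4.1.** *Assume (A1) and (A2), and let $1\le r\le N$. Every surrogate of rank at most $r$, even one that depends on the detector positions, satisfies*
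$$\boxed{\mathcal D(v)\ge\frac{d_0}2\log\frac Nr-C.}$$

**Proposition 4.2.** *Consider the step with $w=1$, and let $1\le P\le N$.*

*(a) The surrogate $f$ has rank at most $P$, and $\mathcal D(f)=\frac12\log(N/P)+O(1)$.*

*(b) There is an absolute constant $P_0$ such that, for $P\ge P_0$,*
$$\boxed{c\frac N{P^{5/2}}-C\;\le\;\mathcal D(g)-\frac12\log\frac NP\;\le\;C\frac N{P^{5/2}}+C.}$$

For the step, the best error at rank $r$ is therefore $\frac12\log(N/r)+O(1)$. The gPC surrogate is within a constant of this optimum exactly when $P\gtrsim N^{2/5}$. For fixed $P\ge P_0$ and large $N$, $\mathcal D(g)/N$ is of the order of the fifth power of the $L^2$ error $P^{-1/2}$.

### 4.1 Classical estimates

Write $\theta=\cos\varphi$, $s=s(\theta)=\sin\varphi$ and $\alpha_k=(k+\frac12)\varphi-\frac\pi4$. By [17, Theorems 7.32.2 and 8.21.13], for $k\ge1$,
$$|p_k^{(i)}(\theta)|\le C(ks)^{-1/2}(k/s)^i\quad(i=0,1,2),\qquad |p_k(\theta)+p_{k+1}(\theta)|\le C(1+k\varphi)^{-1/2}, \tag{4.1}$$
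and, when $ks\ge1$,
$$p_k(\theta)=\sqrt{\tfrac2{\pi ks}}\Big[\cos\alpha_k+O\big(\tfrac1{ks}\big)\Big],\qquad p_k'(\theta)=\sqrt{\tfrac{2k}{\pi s^3}}\Big[\sin\alpha_k+O\big(\tfrac1{ks}\big)\Big]. \tag{4.2}$$
The last bound in (4.1) uses $p_k+p_{k+1}=(1+\theta)P_k^{(0,1)}$, where $P_k^{(0,1)}$ is a Jacobi polynomial.

We also use $|p_k|\le1$ and $p_{k-1}-p_{k+1}=\frac{2k+1}{k(k+1)}s^2p_k'$. With Section 3.1, these facts give
$$\|H_\theta-f_\theta\|^2+\|e_\theta\|^2\le C/P,\qquad\|\partial_\theta f_\theta\|^2=K_{P-1}(\theta,\theta)\le CP/s, \tag{4.3}$$
$$\|\bar e_\theta\|\le CP^{-1}s^{-1/2},\qquad\|\partial_\theta\rho_\theta\|\le Cs^{-3/2},\qquad\|\partial_\theta^2\rho_\theta\|\le CPs^{-5/2}. \tag{4.4}$$

### 4.2 Proof of Proposition 4.1

**Lemma 4.1.** *Under (A1), $\mathcal I\ge\frac{d+d_0}2\log N-C$. For the step,*
$$\mathcal D(v)=\log N+J(v)+O(1). \tag{4.5}$$

*Proof.* The KL divergence from $\pi_u$ to the law proportional to $e^{L_u/2}\pi_{\rm pr}$ is nonnegative. With Jensen's inequality this gives
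$$\mathcal I\ge-\mathbb E\log\int e^{L_u/2}d\pi_{\rm pr}\ge-\log\mathbb E\int e^{L_u/2}d\pi_{\rm pr}.$$
Since $u$ is bounded, (A1) yields
$$\mathbb E[e^{L_u(\theta)/2}\mid t]=\Big(\int e^{-(u_\theta-u_t)^2/8\sigma^2}d\mu\Big)^N\le e^{-cN(|\theta'-t'|+|\theta''-t''|^2)}.$$
The integral of the right side over $\theta$ is at most $CN^{-(d+d_0)/2}$.

For the step, the vector $(H_t(x_i))_i$ takes at most $N+1$ values once the detectors are fixed. So $\mathcal I\le\log(N+1)$, and (4.5) follows from (2.2). ∎

*Proof of Proposition 4.1.* Fix the detectors, which are almost surely distinct. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the span of the surrogate vectors. The posterior $\pi_v$ depends on $m$ only through $\Pi m$. Hence $-J(v)$ is at most the mutual information $\mathcal I(t;\Pi m)$, averaged over the detectors. We bound this information uniformly in the detectors.

Let $a_i\le1$ be the norm of the $i$-th column of $\Pi$. Then $\sum a_i^2\le r$, so $\sum a_i\le\sqrt{Nr}$. Put $A(y)=\sum_{x_i\le y}a_i$.

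Partition $\mathbb R^d$ into boxes of side $(Nr)^{-1/2}$ in the first $d_0$ coordinates and $N^{-1/2}$ in the others. At most $CN^{d/2}r^{d_0/2}$ boxes meet $\Theta$. Label $\theta$ by its box and by the $M$ integers $\lfloor A(\zeta_a(\theta'))\rfloor$.

Suppose $\theta$ and $t$ have the same label. For each $a$, the detectors between $\zeta_a(\theta')$ and $\zeta_a(t')$ then satisfy $\sum a_i\le2$. By (A2),
$$\big|\Pi\big(u_\theta(x_i)-u_t(x_i)\big)_i\big|\le B\sqrt N|\theta-t|+4BM\le C.$$
The two Gaussian laws of $\Pi m$ thus have bounded KL divergence. So the mutual information between $t$ and $\Pi m$ given the label is at most $C$.

Put $\delta=B\sqrt{d_0/(Nr)}$. On the box containing $t$, the $a$-th integer takes at most
$$2+A(\zeta_a(t')+\delta)-A(\zeta_a(t')-\delta)$$
values. The mean of this number over $t$ is at most $2+2\delta B\sum a_i\le C$. By Jensen's inequality, the entropy of the label exceeds the logarithm of the number of boxes by at most $C$. Therefore
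$$\mathcal I(t;\Pi m)\le\tfrac d2\log N+\tfrac{d_0}2\log r+C.$$
Lemma 4.1 and (2.2) finish the proof. ∎

### 4.3 Proof of Proposition 4.2

Put $\chi(\delta)=\min(P\delta^2,|\delta|)$. The first lemma is the source of all our improvements on (2.1). It involves the forward error only through its components along the chords $v_\theta-v_t$.

**Lemma 4.2.** *Let $P\le N$. Let $v$ be a surrogate for the step, polynomial in $\theta$, with $|v|\le B$ and $\int\|\partial_\theta v_\theta\|_w\,d\theta\le B\sqrt P$. Suppose that for all $\theta$ and $t$, with $\Delta=v_\theta-v_t$,*
$$\|\Delta\|_w^2\ge\chi(\theta-t)/B,\qquad\langle H_t-v_t,\Delta\rangle_w\le\tfrac14\|\Delta\|_w^2+b(t).$$
*Then $\mathcal D(v)\le\frac12\log(N/P)+C+CN\,\mathbb E\,b(t)$.*

*Proof.* Put $X=L_v-\bar L_v$ and $Y=X-\frac\kappa4\|\Delta\|_w^2$. By (3.1),
$$L_v\le\sup Y-\tfrac\kappa4\|\Delta\|_w^2+2\kappa b(t).$$
Since $P\le N$,
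$$\int_{\mathbb R}e^{-cN\chi(\delta)}d\delta\le C(NP)^{-1/2}. \tag{4.6}$$
By (4.5), it remains to show that $\mathbb E\sup Y\le C$.

Condition on $t$. The terms of $L_v(\theta)$ are independent and bounded by $C(1+|\xi_i|)|\Delta(x_i)|$, and $|\Delta|\le2B$. The inequality $e^z\le1+z+z^2e^{|z|}$ gives
$$\mathbb Ee^{aX}\le\exp(Ca^2N\|\Delta\|_w^2),\qquad0\le a\le1.$$
We can therefore fix a small $a>0$ such that $\mathbb Ee^{2aY}\le\exp(-cN\|\Delta\|_w^2)$. Independence also gives
$$\mathbb E\,Y'(\theta)^2\le CN\|\partial_\theta v_\theta\|_w^2\big(1+N\|\Delta\|_w^2\big).$$

As $Y(t)=0$, we have $\sup e^{aY}\le1+a\int|Y'|e^{aY}d\theta$. By the Cauchy-Schwarz inequality,
$$\mathbb E[\sup e^{aY}\mid t]\le1+C\sqrt N\int\|\partial_\theta v_\theta\|_w\,e^{-cN\chi(\theta-t)}d\theta.$$
By (4.6), the average of the right side over $t$ is bounded. Jensen's inequality concludes the proof. ∎

**Lemma 4.3.** *For $x=\cos\psi$ and $\theta=\cos\varphi$,*
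$$|H_\theta(x)-g_\theta(x)|\le C(1+P|\psi-\varphi|)^{-1/2}.$$
*In particular, $g$ and $f$ are uniformly bounded.*

*Proof.* By continuity of $g$, we may take $x\neq\theta$ in $(-1,1)$. Put
$$(\mathcal Ah)(y)=\frac1\pi\int_0^\pi h\big(\theta y+s(\theta)s(y)\cos\alpha\big)\,d\alpha.$$
The product formula [4, §18.17] states that $\mathcal Ap_k=p_k(\theta)p_k$. So $\langle\mathcal Ah,p_k\rangle=p_k(\theta)\langle h,p_k\rangle$ for polynomials $h$. Both sides integrate $h$ against finite measures, so the identity extends to bounded Borel $h$.

Let $F=\mathcal A\mathbf 1_{(x,1]}$ and $G=\frac12(p_P+p_{P+1})$. Then $G'=K_P(\cdot,1)$, $G(-1)=0$ and $G(1)=1$. Hence
$$g_\theta(x)=\int FG'=F(1^-)-\int G\,dF.$$

The function $F$ takes values in $[0,1]$ and is a monotone function of $(x-\theta y)/s(y)$. The derivative of the latter is $(xy-\theta)/s(y)^3$, which changes sign at most once. So $F$ has total variation at most $2$. Moreover, $F(y)=H_\theta(x)$ for $y>\cos(\psi-\varphi)$. The last bound in (4.1) gives the claim.

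Finally $|\rho|\le1$, so $f$ is bounded too. ∎

**Lemma 4.4.** *Let $\lambda_k=s(t)/k+1/k^2$ and $\delta=|\theta-t|$. Then*
$$\|g_\theta-g_t\|^2\ge\|f_\theta-f_t\|^2\ge c\min(\delta^2/\lambda_P,\delta)\ge c\chi(\delta).$$

*Proof.* The first inequality holds because the two parts of (3.3) are orthogonal. The last holds because $\lambda_P\le2/P$.

For the middle one, let $t=\cos\varphi$ and $1\le k\le P$. Define
$$F(\psi)=\Big(\frac{\sin(k\psi/2)}{k\sin(\psi/2)}\Big)^2,\qquad q(\cos\psi)=F(\psi-\varphi)+F(\psi+\varphi).$$
Then $q$ is a nonnegative polynomial of degree less than $k$. It is at least $c$ where $|\psi-\varphi|\le1/k$, and hence where $|x-t|\le c\lambda_k$.

For $\psi\in[0,\pi]$ we have $q\le C(1+k|\psi-\varphi|)^{-2}$ and $\sin\psi\le s(t)+|\psi-\varphi|$. So $\|q\|^2\le C\lambda_k$, and
$$\|f_\theta-f_t\|\ge\frac{\big|\int_t^\theta q\big|}{\|q\|}\ge c\,\frac{\min(\delta,\lambda_k)}{\sqrt{\lambda_k}}.$$
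If $\delta\le\lambda_P$, take $k=P$. Otherwise take the least $k$ with $\lambda_k\le\delta$, for which $\lambda_k\ge\delta/4$. ∎

**Lemma 4.5.** *With $\Delta=g_\theta-g_t$ and $s=s(t)$,*
$$\langle e_t,\Delta\rangle\le\tfrac18\|\Delta\|^2+b_0(t),\qquad b_0(t)=C\min\big(P^{-2}s^{-1},P^{-3}s^{-3}\big).$$
*Moreover, $\mathbb E\,b_0(t)\le CP^{-5/2}$.*

*Proof.* By (3.4),
$$\langle e_t,\Delta\rangle\le\|\bar e_t\|\,\|\rho_\theta-\rho_t\|\le\|\bar e_t\|\,\|\Delta\|\le\tfrac18\|\Delta\|^2+2\|\bar e_t\|^2.$$
Fix a large constant $C_0$. If $s\le C_0P^{-1/2}$, then (4.4) gives the claim.

Otherwise $s/P\le\lambda_P\le2s/P\le(1-|t|)/2$, and there are two cases.

- If $|\theta-t|\ge\lambda_P$, Lemma 4.4 gives $\|\Delta\|^2\ge cs/P\ge64\|\bar e_t\|^2$, which suffices.
- If $|\theta-t|<\lambda_P$, then $s(\cdot)\asymp s$ between $t$ and $\theta$. By (4.4) and Lemma 4.4,
$$\|\bar e_t\|\,\|\rho_\theta-\rho_t\|\le CP^{-1}s^{-2}|\theta-t|\le C(Ps)^{-3/2}\|\Delta\|\le\tfrac18\|\Delta\|^2+C(Ps)^{-3}.$$

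Finally, $\mathbb E\,b_0\le C\int_0^{\pi/2}\min(P^{-2},P^{-3}\varphi^{-2})\,d\varphi\le CP^{-5/2}$. ∎

*Proof of Proposition 4.2.* By (4.3) and (4.4), the curves $\theta\mapsto f_\theta$ and $\theta\mapsto g_\theta$ have length at most $C\sqrt P$. So Lemma 4.2 applies to $f$ with $b=0$, and to $g$ with $b=b_0$. This proves both upper bounds. The lower bound in (a) is Proposition 4.1.

For the lower bound in (b), put
$$s=s(t),\qquad\gamma(t)=\langle\bar e_t,\partial_t\rho_t\rangle,\qquad\Gamma=C_1(P/s+s^{-3}),$$
with $C_1$ large. By (3.1), (3.4), (4.3), (4.4) and Taylor's formula,
$$\bar L_g(t+\delta)\ge\kappa(2\gamma\delta-\Gamma\delta^2)\qquad\text{for }|\delta|\le s^2/4.$$

Set $\delta_*=\gamma/\Gamma$ if $s\ge P^{-1/2}$, and $\delta_*=0$ otherwise. Since $|\gamma|\le CP^{-1}s^{-2}$, we have $|\delta_*|\le s^2/8$ when $C_1$ is large.

Restrict the integral defining $J(g)$ to the interval with centre $t+\delta_*$ and radius $\ell=s^2/(8\sqrt{NP})$, and apply Jensen's inequality on that interval. We have $\kappa\Gamma\ell^2\le C$, and $\log s$ is integrable. Hence
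$$J(g)\ge-\tfrac12\log(NP)-C+c\,\frac NP\int_{s\ge P^{-1/2}}\gamma(t)^2s\,dt. \tag{4.7}$$

By (3.3) and (3.4),
$$\gamma(t)=-\frac{p_{P+1}(t)p_{P-1}'(t)}{2(2P+1)}-\frac{p_{P+2}(t)p_P'(t)}{2(2P+3)}.$$
Take $t=\cos\varphi$ with $2P^{-1/2}\le\varphi\le4P^{-1/2}$. As $P\to\infty$, the four phases $\alpha_k$ involved all equal $P\varphi-\pi/4+o(1)$. By (4.2), uniformly on this range,
$$\gamma(t)=\frac{\cos(2P\varphi)+o(1)}{2\pi Ps^2}.$$
Here $Ps^2\asymp1$ and $|dt|=s\,d\varphi$. So the integral in (4.7) is at least $cP^{-3/2}$ for $P\ge P_0$. Equation (4.5) completes the proof. ∎

## 5 Comparison of gPC and i-gPC

We now give both methods the same $n$ runs of the step model. For $|\varepsilon|\le\frac12$, let $w_\varepsilon$ equal $1+\varepsilon$ on the left half of each cell and $1-\varepsilon$ on the right half. The resulting distribution function is within $C/n$ of the uniform one. Write $\mathcal D_\varepsilon$ for the error under $w_\varepsilon$. The surrogates $\hat g$ and $Z^\nu$ do not depend on $\varepsilon$.

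**Proposition 5.1.** *Let $n$ be sufficiently large, $\sqrt n\log n\le P\le n^{2/3}$ and $N\ge P$. For all $\varepsilon,\varepsilon_1,\varepsilon_2\in[-\frac12,\frac12]$ and all $\nu\ge2$,*
$$\mathcal D_\varepsilon(\hat g)\le\frac12\log\frac NP+C+CN\Big(\frac1{P^{5/2}}+\frac P{n^2}\Big), \tag{5.1}$$
$$\mathcal D_{\varepsilon_1}(Z^\nu)+\mathcal D_{\varepsilon_2}(Z^\nu)\ge c(\varepsilon_1-\varepsilon_2)^2\frac Nn-C\nu\log n. \tag{5.2}$$

**Corollary 5.1.** *Let $P=\lceil n^{4/7}\rceil$, $N=\lceil n^{10/7}\rceil$ and $2\le\nu\le n^{2/5}$. For large $n$,*
$$\boxed{\mathcal D_\varepsilon(\hat g)=\tfrac37\log n+O(1)\ \text{ for all }|\varepsilon|\le\tfrac12,\qquad\int_{-1/2}^{1/2}\mathcal D_\varepsilon(Z^\nu)\,d\varepsilon\ge cn^{3/7}.}$$
*Moreover, $\mathcal D_\varepsilon(Z^\nu)\ge n^{2/5}$ for all $\varepsilon$ outside an interval of length $o(1)$, which may depend on $n$ and $\nu$.*

*Proof.* For $\hat g$, use (5.1) and Proposition 4.1 with $r=P+1$. For the integral, apply (5.2) to $\varepsilon$ and $-\varepsilon$. Finally, by (5.2), any two values with error below $n^{2/5}$ satisfy $(\varepsilon_1-\varepsilon_2)^2\le Cn^{-1/35}\log n$. ∎

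The proof of Proposition 5.1 uses the following properties of Gauss quadrature [17, Theorem 6.21.2, Theorem 3.41.1 and §3.4].

- The angle of the $l$-th largest node lies in $\big[\frac{(2l-1)\pi}{2n+1},\frac{2l\pi}{2n+1}\big]$. Hence $c/n^2\le h_j\le C/n$. At least $cn$ cells lie in $[-\frac12,\frac12]$, and these have $h_j\ge c_0/n$.
- We have $\omega_l=1/K_{n-1}(\theta_l,\theta_l)$. Hence $\omega_l\ge c/n$ when $|\theta_l|\le\frac12$.
- The function $W(x)=\sum_{\theta_l>x}\omega_l-(1-x)$ vanishes at $\pm1$ and somewhere in each interior cell. Hence $|W(x)|\le Cs(x)/n$.

For $t=\theta_j+\tau h_j\in I_j$, put
$$\tau_\varepsilon=\tau+\varepsilon\min(\tau,1-\tau),\qquad t_\varepsilon=\theta_j+\tau_\varepsilon h_j.$$
If $y$ and $z$ are constant on cells and $w=w_\varepsilon$, then
$$\langle y,z\rangle_w=\langle y,z\rangle,\qquad\langle H_t,z\rangle_w=\langle H_{t_\varepsilon},z\rangle. \tag{5.3}$$

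### 5.1 gPC under quadrature

For a polynomial $q$ of degree at most $P+1$, put
$$Tq(x)=\int_x^1q'-\sum_{\theta_l>x}\omega_lq'(\theta_l).$$
Then $\hat g_\theta=g_\theta+Tg_\theta$.

**Lemma 5.1.** *For $P\le n^{2/3}$ and large $n$,*
$$\|Tq\|\le\frac Cn\|sq'\|\le\frac{CP}n\|q\|,\qquad\sup|\hat g-g|\le Cn^{-1/6}.$$

*Proof.* The families $(sp_k')$ and $(s^2p_k'')$ are each orthogonal. This gives $\|sq'\|\le CP\|q\|$ and $\|s^2q''\|\le CP\|sq'\|$.

By Fubini's theorem, $-Tq=q'W+G$, where $G(x)=\int_x^1q''W$. Exactness of the quadrature makes $W$ orthogonal to all polynomials of degree at most $2n-2$. Hence $G(\pm1)=0$, and both $q''W$ and $G$ are orthogonal to polynomials of degree less than $n$.

Since $\langle sG',sp_k'\rangle=k(k+1)\langle G,p_k\rangle$, Bessel's inequality gives
$$\|G\|\le n^{-1}\|sG'\|\le Cn^{-2}\|s^2q''\|\le Cn^{-1}\|sq'\|.$$
Also $\|q'W\|\le Cn^{-1}\|sq'\|$. This proves the first claim.

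Now take $q=g_\theta$. Bernstein's inequality and Lemma 4.3 give $|q'W|\le CP/n$. By (4.3) with $n$ in place of $P$,
$$|G(x)|\le\|H_x-Q_{n-1}H_x\|\,\|q''W\|\le Cn^{-3/2}P\|q'\|.$$
As $\|q'\|^2=K_P(\theta,\theta)\le(P+1)^2$, we get $|G|\le CP^2n^{-3/2}\le Cn^{-1/6}$. ∎

*Proof of (5.1).* Put $\Delta=g_\theta-g_t$ and $\hat\Delta=\Delta+T\Delta$. For large $n$, Lemma 5.1 gives $\|Tq\|\le\|q\|/10$. So $\hat g$ inherits from $g$ the boundedness, length and separation hypotheses of Lemma 4.2.

By (5.3),
$$\langle H_t-\hat g_t,\hat\Delta\rangle_w=\langle e_t,\Delta\rangle+\langle e_t,T\Delta\rangle-\langle Tg_t,\hat\Delta\rangle+\langle H_{t_\varepsilon}-H_t,\Delta\rangle+\langle H_{t_\varepsilon}-H_t,T\Delta\rangle.$$
Apply (4.3), Lemma 5.1 and $\Delta(y)^2\le K_{P+1}(y,y)\|\Delta\|^2$ to the last four terms, in order. Their sum is at most $\beta(t)\|\Delta\|$, where for $t\in I_j$
$$\beta(t)^2=C\Big(\frac P{n^2}+\frac{K_P(t,t)}{n^2}+h_j\int_{I_j}K_{P+1}(y,y)\,dy+\frac{P^2}{n^3}\Big).$$
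Since $\int K_P(y,y)\,dy=P+1$, we have $\mathbb E\beta^2\le CP/n^2$.

By Lemma 4.5, the whole expression is at most
$$\tfrac3{16}\|\Delta\|^2+b_0+4\beta^2\le\tfrac14\|\hat\Delta\|^2+b_0+4\beta^2.$$
Lemma 4.2 now gives (5.1). ∎

### 5.2 Surrogates that fit the model runs

Define the training residual
$$\operatorname{res}(v)=\sum_{l=1}^n\omega_l\|H_{\theta_l}-v_{\theta_l}\|^2.$$

**Lemma 5.2.** *There is an absolute constant $\eta>0$ with the following property for large $n$. Let $v$ be cellwise, with $\operatorname{res}(v)\le\eta/n$. If $v$ is $\Lambda$-Lipschitz in $\theta$, with $\Lambda\ge1$, then*
$$\mathcal D_{\varepsilon_1}(v)+\mathcal D_{\varepsilon_2}(v)\ge c(\varepsilon_1-\varepsilon_2)^2N/n-C\log(n\Lambda).$$
*If instead $v$ is a polynomial of degree at most $D$ in $\theta$, with $D\ge1$, the same bound holds with $D$ in place of $\Lambda$.*

*Proof.* **Good cells.** Call a node good if $\|H_{\theta_l}-v_{\theta_l}\|^2\le c_0/(256n)$. At most $C\eta n$ nodes in $[-\frac12,\frac12]$ are not good. For small $\eta$, at least $cn$ cells in $[-\frac12,\frac12]$ therefore have two good endpoints. Call these cells good.

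If $\theta_l$ is an endpoint of a good cell of length $h$, then
$$\|H_{\theta_l}-v_\theta\|\le\sqrt h/8\qquad\text{for }|\theta-\theta_l|\le c/(\Lambda\sqrt n). \tag{5.4}$$

**Reduction to a convex function.** Fix a cell $I_j$ of length $h$, and put $a_y=H_{\theta_j}+y\mathbf 1_{I_j}$. For $t\in I_j$, (3.1) and (5.3) give
$$\bar L_v(\theta)=\kappa\|a_{\tau_\varepsilon}-v_t\|^2-\kappa\|a_{\tau_\varepsilon}-v_\theta\|^2.$$
Let $F_\varepsilon(t)=\log\int e^{\bar L_v}d\pi_{\rm pr}$. The map $L\mapsto\log\int e^Ld\pi_{\rm pr}$ is convex. So Jensen's inequality and (4.5) give
$$\mathcal D_\varepsilon(v)\ge\log N-C+\mathbb EF_\varepsilon(t). \tag{5.5}$$

Since a good node exists, $\|v_\theta\|\le C\Lambda$ for all $\theta$. Hence $|\bar L_v(\theta)|\le CN\Lambda^2|\theta-t|$, and
$$F_\varepsilon(t)\ge-\log(CN\Lambda^2). \tag{5.6}$$

The quantity $hy^2-\|a_y-v_\theta\|^2$ is affine in $y$. Therefore
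$$\Phi(y)=\kappa hy^2+\log\int e^{-\kappa\|a_y-v_\theta\|^2}\pi_{\rm pr}(d\theta)$$
is smooth and convex. For the same reason, $F_\varepsilon(t)-\Phi(\tau_\varepsilon)$ is affine in $\varepsilon$.

Put $\bar\varepsilon=(\varepsilon_1+\varepsilon_2)/2$, $y=\tau_{\bar\varepsilon}$ and $\delta=\frac12|\varepsilon_1-\varepsilon_2|\min(\tau,1-\tau)$. Then
$$F_{\varepsilon_1}+F_{\varepsilon_2}-2F_{\bar\varepsilon}=\Phi(y+\delta)+\Phi(y-\delta)-2\Phi(y)=\int(\delta-|z-y|)_+\Phi''(z)\,dz\ge0. \tag{5.7}$$

**Convexity on a good cell.** Always $\Phi(\frac12)\le\kappa h/4$. On a good cell, (5.4) at the left and right endpoints gives
$$\Phi(y)\ge\kappa hy^2-\kappa h/16-\log(C\Lambda\sqrt n)\qquad\text{for }y=\tfrac18\text{ and }y=\tfrac78.$$
Consequently
$$\tfrac38\int_{1/8}^{7/8}\Phi''\ge\Phi(\tfrac18)+\Phi(\tfrac78)-2\Phi(\tfrac12)\ge\tfrac5{32}\kappa h-2\log(C\Lambda\sqrt n).$$

In (5.7) we have $d\tau\ge\frac23dy$. Also $\delta\ge|\varepsilon_1-\varepsilon_2|/48$ whenever $\frac1{16}\le y\le\frac{15}{16}$. So the mean of (5.7) over a good cell is at least
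$$c(\varepsilon_1-\varepsilon_2)^2\int_{1/8}^{7/8}\Phi''\ge c(\varepsilon_1-\varepsilon_2)^2N/n-C\log(n\Lambda).$$
The good cells have total length at least $c$. Combine this with (5.5), and with (5.6) for $\bar\varepsilon$. The terms $\log N$ cancel, which proves the Lipschitz case.

**Polynomials.** Let $S^2=\max\big(1,\int\|v_\theta\|^2d\theta\big)$. On each cell, $v$ is a polynomial in $\theta$ with $L^2$ norm at most $CnS$, and hence with supremum at most $CnDS$. By Markov's inequality we may take $\Lambda=CnD^3S$.

Fix a large constant $C_2$. If $S\le C_2$, the Lipschitz case gives the claim. If $S>C_2$, restrict the integral defining $F_\varepsilon$ to one interval (5.4). Then (5.5) gives, for every $\varepsilon$,
$$\mathcal D_\varepsilon(v)\ge\kappa(S^2/4-C)-\log S-C\log(nD)\ge cN-C\log(nD),$$
which is stronger than required. ∎

### 5.3 i-gPC fits the model runs

**Lemma 5.3.** *If $\sqrt n\log n\le P\le n^{2/3}$, then $\operatorname{res}(Z^\nu)=o(1/n)$, uniformly in $P$ and in $\nu\ge2$.*

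*Proof.* We have
$$\operatorname{res}(Z^\nu)=\sum_jh_j\sum_l\omega_l\big(\mathbf 1_{l>j}-Z_j^\nu(\theta_l)\big)^2.$$
The inner sums do not increase with $\nu$, so we take $\nu=2$.

**Cells near the ends.** The cells containing a point with $s(x)\le n^{-1/3}$ have total length $O(n^{-2/3})$. For each of them, one of the constants $0$ and $1$ makes the inner sum $O(n^{-2/3})$, by the bound on $W$. These cells contribute $O(n^{-4/3})$.

**The local profile.** In any other cell $I_j$, fix $x=\cos\psi$. Then $P\sin\psi\to\infty$. Put $\varphi=\psi-y/P$ and $S_n(y)=Z_j^1(\cos\varphi)$.

Fix $y\ne0$ and let $\theta=\cos\varphi$. The series (3.2) converges to $H_\theta(x)$ by Lemma 4.3. Applying (4.2) to its tail gives
$$H_\theta(x)-g_\theta(x)=\frac1\pi\sqrt{\frac{\sin\psi}{\sin\varphi}}\sum_{k>P}\frac1k\Big[\sin\frac{(k+\frac12)y}P-\cos\big((k+\tfrac12)(\psi+\varphi)\big)+O\Big(\frac1{k\sin\psi}\Big)\Big].$$
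The remainders sum to $O(1/(P\sin\psi))$. So do the cosine terms, by Abel summation.

The sum of the sine terms tends to $\int_1^\infty\sin(yz)\,dz/z$. Indeed, for each fixed $A$, the terms with $k\le AP$ form a Riemann sum. By Abel summation, the remaining terms contribute $O(1/(A|y|))$.

With Lemma 5.1 we obtain
$$S_n(y)\to\frac12+\frac1\pi\int_0^y\frac{\sin z}z\,dz$$
along any sequence of such cells and degrees. By Bernstein's inequality, $S_n'$ and $S_n''$ are uniformly bounded. So the convergence holds in $C^1$ on compact sets, uniformly over these cells and degrees.

**Separation of the training values.** For large $n$ it follows that $S_n'\ge c$ on $[-1,1]$. It also follows that $\operatorname{sgn}(y)\big(S_n(y)-\frac12\big)\ge c$ whenever $|y|\ge1$ and $\varphi\in[0,\pi]$. For bounded $y$ this comes from the limit, and for large $|y|$ it comes from Lemmas 4.3 and 5.1.

The nodes $\theta_j$ and $\theta_{j+1}$ correspond to values $y_-<0<y_+$ with $y_+-y_-\asymp P/n\to0$. Hence
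$$\min_{l>j}Z_j^1(\theta_l)-\max_{l\le j}Z_j^1(\theta_l)\ge cP/n,$$
and all these values are uniformly bounded.

**A competing polynomial.** By Jackson's theorem, some polynomial of degree at most $Cn/P$ maps the values with $l\le j$ into $[0,\frac14]$ and the others into $[\frac34,1]$. Compose it with
$$z\mapsto\sum_{i>k/2}\binom kiz^i(1-z)^{k-i},$$
where $k\asymp P^2/n$ is chosen so that the total degree is at most $P$. By Hoeffding's inequality, the result differs from $\mathbf 1_{l>j}$ by at most $e^{-k/8}\le e^{-c\log^2n}$ at every node. The least squares polynomial has no larger residual, so these cells contribute $o(1/n)$. ∎

Lemmas 5.2 and 5.3, with $D=P^\nu$, give (5.2). This completes the proof of Proposition 5.1. ∎

**Remark.** Removing the oscillations completely would not help. Take $N$ and $P$ as in Corollary 5.1. Let $v$ be cellwise, $[0,1]$-valued, nondecreasing in $\theta$ and exact at the nodes, with Lipschitz constant polynomial in $n$. Its mean square error is at most $C\sum h_j^2=O(1/n)$, against at least $cn^{-4/7}$ for gPC. Yet by Lemma 5.2 and (2.1), its posterior error averaged over $\varepsilon$ is of order $N/n\asymp n^{3/7}$. For such surrogates the quadratic bound is attained up to a constant factor.

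## 6 Conclusions

Under (A1) and (A2), a bounded posterior error requires a surrogate whose rank is proportional to the number of detectors. For the step with uniform detectors, the best error at rank $r$ is $\frac12\log(N/r)+O(1)$. The gPC surrogate reaches this level from $P\asymp N^{2/5}$ on, and deleting two spatial modes makes it optimal, up to an additive constant, for every $P\le N$. In the example of Section 5, iteration raises the error from logarithmic to polynomial. The $L^2$ accuracy of two surrogates can thus rank their posteriors in the wrong order.

Two questions remain open. The matching upper bounds are proved only for the step, so we do not know whether Proposition 4.1 is sharp for the Burgers and Euler problems. Inequality (5.2) also allows one short interval of exceptional values of $\varepsilon$, and we do not determine whether the uniform density $\varepsilon=0$ is exceptional for i-gPC.
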